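# Exponential error rates for robust PCA: Principal Component Pursuit without extra logarithms

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Principal Component Pursuit (PCP), the convex program that recovers an $n\times n$ matrix of rank $r$ when each entry is observed with probability $p$ and a constant fraction of the observations are grossly corrupted. We prove that PCP is exact once $pn\gtrsim\mu_1r+\mu r\log n$, where $\mu\le\mu_1$ are the standard and joint incoherence parameters. Earlier guarantees require $pn\gtrsim\mu_1r\log^2n$, and no estimator can avoid the remaining logarithm. For uniformly random singular vectors, $pn\gtrsim r+\log n$ suffices, so the rank can be proportional to $n$. Below the exact recovery threshold, box-constrained PCP has error exponentially small in $pn/(\mu r)$, with an exponent of optimal order.

These results hold at any corruption rate below $1/2$, even if an adversary picks the corrupted values after seeing their locations. They also extend to dense heavy-tailed noise. The proofs replace the golfing scheme by two steps: (i) a contraction argument that removes the adversary, and (ii) a decomposition of the resulting random matrix into a part with small entries and a part with small spectral norm.

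## 1 Introduction

This paper concerns robust principal component analysis with missing data. An unknown matrix $M\in\mathbb R^{n\times n}$ has rank $r$. Each entry is observed with probability $p$, and each observation is replaced by an arbitrary value with probability $\rho$. Given the observed set $\Omega$ and the values $Y_{ij}$ on it, we wish to recover $M$. The standard estimator is Principal Component Pursuit [3, 4]:

$$\widehat X\in\arg\min_X\ \Lambda\|X\|_*+\sum_{(i,j)\in\Omega}|X_{ij}-Y_{ij}|.\tag{1}$$

Candès, Li, Ma and Wright [3] for constant $p$, and Li [16] for general $p$, proved that $\widehat X=M$ with high probability when $\rho$ is a small constant and

$$pn\gtrsim\mu_1r\log^2n.\tag{2}$$

The incoherence parameters $\mu\le\mu_1$ are defined in Section 2. Condition (2) leaves three questions open.

- What is the correct threshold for exact recovery? The known obstructions have a single logarithm, and it multiplies $\mu$ rather than $\mu_1$ [5].
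- Can PCP recover generic matrices of rank proportional to $n$, as the experiments in [3] indicate?
- How accurate is the convex approach when there are too few samples for exact recovery?

We answer all three up to constants. Put $\tau=1-2\rho$. Theorem 2 shows that PCP is exact when

$$p\tau^2n\gtrsim\mu_1r+\mu r\log n.\tag{3}$$

Theorem 4 shows that $p\tau^2n\gtrsim r+\log n$ is enough for uniformly random singular vectors. Theorem 1 needs only $p\tau^2n\gtrsim\mu_1r$: if we add to (1) a constraint $\|X\|_\infty\le a$ that $M$ satisfies, then

$$\frac1{n^2}\,\mathbb E\|\widehat X-M\|_1\lesssim a\exp\Big[-c\,\frac{p\tau^2n}{\mu r}\Big].\tag{4}$$

This includes the regime with a bounded expected number of observations per row. Theorem 3 gives lower bounds that match the exponent in (4) and the logarithm in (3). None of the bounds depends on the condition number of $M$.

### 1.1 Technical highlights

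The proofs of (2) build a dual certificate for one sign pattern of the corruptions by the golfing scheme, whose repeated sample splitting costs a logarithm. We work with the primal problem instead. Whatever the adversary does, moving an entry by $t$ raises the loss by $|t|$ at a clean observation and lowers it by at most $|t|$ at a corrupted one. The contraction principle with an offset [15, 18] reduces the resulting nonconvex process to a linear one, driven by a sparse matrix of random signs (Proposition 1).

We bound the linear process in two ways. Under incoherence, we separate a tangent-space part, a spectrally bounded part, and a few heavy rows and columns, and we use the box constraint to pay for exceptional entries (Proposition 2). This splitting technique is due to Fei and Chen [10], who apply it to block models.

For random singular vectors, we eliminate the exceptional entries by clipping and re-projecting repeatedly (Proposition 3). Lyubarskii and Vershynin [17] use such an iteration for vectors. For matrices, one must also control the spectral norm of every iterate. We do so by showing that each iterate is an odd Lipschitz function of the underlying randomness, with geometrically decreasing Lipschitz constant.

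### 1.2 Related work

For corruptions in arbitrary locations, the known guarantees allow a fraction of order $1/(\mu r)$ per row and column [4, 13]. For random locations, the guarantee (2) was extended to dense errors in [11, 7], with at least as many logarithms. In [3, 7, 11, 16], the signs of the corruptions are either random or fixed before their locations are drawn. Noisy versions are treated in [6, 9], which we discuss in Section 3.1.2.

Without corruptions, nuclear norm minimization succeeds when $pn\gtrsim\mu r\log(2\mu r)\log n$ [8]. The optimal condition $pn\gtrsim\mu r\log n$ was obtained recently by Hariri [12] and by Yan et al. [20]. Those guarantees need no joint incoherence, but they are for exact observations. With corruptions, some dependence on $\mu_1$ is unavoidable for polynomial-time algorithms if planted clique is hard [5]. Approximate completion from $O(n)$ clean entries is studied in [2].

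### 1.3 Notations

For a matrix, $\|\cdot\|$, $\|\cdot\|_*$ and $\|\cdot\|_F$ are the spectral, nuclear and Frobenius norms, while $\|\cdot\|_1$ and $\|\cdot\|_\infty$ are entrywise norms. The Euclidean norm of a vector is $|\cdot|$. The operator $\mathcal P_B$ zeroes the entries outside a set $B$. A *line* is a row or a column. The letters $c,C$ denote positive universal constants that may change between occurrences.

## 2 Problem setup

### 2.1 The observation model

Let $M=U\Sigma V^\top$ be a compact SVD, with $r\ge1$. Let $u_i,v_j$ be the rows of $U,V$, and put $S=UV^\top$. Define

$$\mu=\frac nr\max_{i,j}\{|u_i|^2,|v_j|^2\},\qquad \mu_1=\frac{n^2}r\|S\|_\infty^2 .$$

The lines of $S$ have norms $|u_i|$ and $|v_j|$, so $1\le\mu\le\mu_1$.

**Model 1.** The variables $\delta_{ij}\sim\mathrm{Bern}(p)$, $\gamma_{ij}\sim\mathrm{Bern}(\rho)$ and $N_{ij}$ are all independent. Each $N_{ij}$ is symmetric, and for some $\sigma\ge0$ and $\tau>0$,

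$$(1-\rho)\,\mathbb P(|N_{ij}|\le\sigma)-\rho\ge\tau\qquad\text{for all }i,j.$$

We observe $Y$ on $\Omega=\{(i,j):\delta_{ij}=1\}$. If $\gamma_{ij}=0$, then $Y_{ij}=M_{ij}+N_{ij}$. The other values are chosen by an adversary who knows $M,\delta,\gamma$ and $N$.

The model includes three familiar settings:

- **Adversarial values:** $N=0$, $\sigma=0$ and $\tau=1-2\rho$.
- **Dense errors with random signs:** $\rho=\sigma=0$, and each entry is correct with probability at least $\tau$.
- **Heavy-tailed noise:** $\sigma>0$, with no moment assumption.

The effective sample size is

$$s=\frac{p\tau^2n}{\mu r}.$$

### 2.2 Convex relaxation

For $u\ge0$, let $f_u(t)=\sup_{|y|\le1}(yt-uy^2/2)$ be the Huber function. It is convex, even and $1$-Lipschitz, and $f_0(t)=|t|$. We consider

$$\widehat X\in\arg\min_{\|X\|_\infty\le a}\ \Lambda\|X\|_*+\sum_{(i,j)\in\Omega}f_{2\sigma}(X_{ij}-Y_{ij}),\qquad \Lambda=\kappa\sqrt{pn}.\tag{5}$$

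Here $a\ge\|M\|_\infty$, and $\kappa\ge1$ is a sufficiently large universal constant, fixed throughout. Program (1) is the case $\sigma=0$, $a=\infty$, with the same $\Lambda$. Neither program uses $r,\mu,\rho$ or $\tau$.

We measure error by $h=f_{3\sigma}$ and write $h(H)=\sum_{ij}h(H_{ij})$. When $\sigma=0$, this is $\|H\|_1$. The definition of $h$ gives

$$y|t|\le h(t)+\tfrac32\sigma y^2\qquad(0\le y\le1).\tag{6}$$

Finally, put $\vartheta=\rho^2/(\tau(\rho+\tau))$.

## 3 Main results

The upper bounds below hold for every optimal solution and every adversary.

### 3.1 Error rates under incoherence

**Theorem 1 (Exponential Error Rate).** *There are universal constants $C_0,C,c>0$ such that, under Model 1 with $p\tau^2n\ge C_0\mu_1r$, the solution of (5) satisfies*

$$\frac{\mathbb E\,h(\widehat X-M)}{n^2}\le C\sigma\Big(\frac r{p\tau^2n}+\vartheta\Big)+Cae^{-cs},\tag{7}$$

$$\frac{\mathbb E\|\widehat X-M\|_1}{n^2}\le C\sigma\Big(\frac1{\sqrt s}+\frac\rho\tau\Big)+Cae^{-cs}.\tag{8}$$

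Exact recovery does not require the box constraint.

**Theorem 2 (Exact Recovery).** *Under Model 1 with $\sigma=0$ and $p\tau^2n\ge C_0\mu_1r$, the matrix $M$ is the unique solution of (1) with probability at least $1-Cn^2e^{-cs}$.*

Both theorems are proved in Section 4.

#### 3.1.1 Consequences and optimality

The following converse is proved in Appendix B.

**Theorem 3 (Lower Bounds).** *Let $r\le cn$, and let $b\ge1$ be an integer with $rb\le n$. Put $\mu_0=n/(rb)$ and $s_0=p\tau^2b$, where $0<\tau<1$. Let $\mathcal M$ be the set of rank-$r$ matrices with $\|M\|_\infty\le a$, $\mu_0\le\mu\le2\mu_0$ and $\mu_1\le C\mu_0(1+r\log n/n)$.*

*(i) Let $N=0$ and $\rho=(1-\tau)/2$, and let the adversary negate the entries it controls. Every estimator satisfies*

$$\sup_{M\in\mathcal M}\frac{\mathbb E\|\widehat X-M\|_1}{n^2}\ge\frac a{4\mu_0}e^{-s_0/(1-\tau^2)}.$$

*If $s_0\le\frac12(1-\tau^2)\log n$, then also $\inf_{M\in\mathcal M}\mathbb P(\widehat X=M)\le\frac43e^{-\sqrt n/4}$.*

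*(ii) Let $\rho=0$, $\tau\le1/2$, $\sigma>0$ and $N_{ij}\sim\mathcal N(0,\sigma^2/(4\tau^2))$. Then the same supremum is at least $c\,\mu_0^{-1}\min\{a,\sigma/\sqrt{s_0}\}$.*

Note that $s_0/2\le s\le s_0$ on $\mathcal M$. For $\tau$ bounded away from $1$, we obtain the following picture.

- **Exact recovery.** Condition (3) is sufficient, and its term $\mu r\log n$ is necessary. In particular, with all entries observed, constant $\rho$ and bounded incoherence, the largest recoverable rank has order $n/\log n$, and PCP attains it.
- **The joint incoherence term.** For $r=p=1$ and a constant corruption rate, Chen [5] shows that recovery is as hard as planted clique when $\mu_1\ge n^{1+\epsilon}$. Theorem 2 covers $\mu_1\le cn$ whenever $\mu\log n\le cn$.
- **Error $\epsilon a$.** When $\sigma=0$, it suffices that $p\tau^2n\gtrsim\mu_1r+\mu r\log(1/\epsilon)$. For bounded incoherence and small $\epsilon$, this is optimal.
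- **Noise.** For bounded incoherence, the term $\sigma/\sqrt s$ in (8) cannot be improved.

The box constraint cannot simply be dropped from Theorem 1. Suppose that $pn$ is constant and $\rho>0$. With high probability some row has $k>\Lambda^2$ corrupted observations. If the adversary adds $t$ to each of them, fitting them costs $\Lambda\sqrt k\,t+O(1)$, whereas a bounded matrix pays $kt-O(1)$. Hence the solutions of (1) are unbounded as $t\to\infty$.

#### 3.1.2 Comparison with existing results

To our knowledge, (2) was the best guarantee at a constant corruption rate. Condition (3) removes both logarithms from $\mu_1$ and leaves one on $\mu$. It also lets the corrupted signs depend on their locations.

For $p=1$ and $\rho=0$, d'Orsi et al. [9] prove a root-mean-square error of order $(\sigma+a)\sqrt{r/(\tau^2n)}$ for a program like (5), without assuming incoherence. That bound does not vanish with $\sigma$. Under incoherence, (8) makes the contribution of $a$ exponentially small. Chen, Fan, Ma and Yan [6] obtain bounds proportional to the noise level. They assume random signs, a corruption rate $O(1/\log n)$, and a sample size that grows with $r^2$ and with the condition number. Their bounds are in the Frobenius and entrywise norms, which are stronger than the losses in (7) and (8).

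### 3.2 Random singular vectors

The hard instances of Theorem 3 have a block structure. For generic matrices, the logarithm no longer multiplies the rank.

**Theorem 4 (Linear Rank).** *Let $U,V$ be independent uniformly random $n\times r$ matrices with orthonormal columns, independent of $(\delta,\gamma,N)$. Let the positive singular values be arbitrary. There is a universal constant $C_0'$ such that the following holds under Model 1 when*

$$p\tau^2n\ge C_0'(r+\log n).$$

*If $\sigma=0$, then $M$ is the unique solution of (1) with probability at least $1-Cn^{-6}$. For any $\sigma\ge0$, the solution of (5) satisfies (7) with $n^{-8}$ in place of $e^{-cs}$.*

With all entries observed, PCP thus recovers matrices of rank $c\tau^2n$. For constant $\tau$, the condition is optimal: $M$ has $r(2n-r)$ degrees of freedom, and every row must be observed. In this model $\mu_1\gtrsim\log n$, so (2) requires $pn\gtrsim r\log^3n$. We prove Theorem 4 in Section 5.

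## 4 Proof of Theorems 1 and 2

Define the orthogonal projections

$$\mathcal P_{T^\perp}H=(I-UU^\top)H(I-VV^\top),\qquad \mathcal P_TH=H-\mathcal P_{T^\perp}H.$$

Their ranges are $T^\perp$ and $T$, and $\dim T\le2nr$. Set $f=f_{2\sigma}$ and $\eta=p\tau/4$.

We start from a lower bound on the objective that does not involve the adversary's choices. Let

$$\ell_{ij}(t)=\delta_{ij}\cdot\begin{cases}-|t|,&\gamma_{ij}=1,\\ -f'(N_{ij})\,t,&\gamma_{ij}=0,\ |N_{ij}|>\sigma,\\ f(t-N_{ij})-f(N_{ij}),&\gamma_{ij}=0,\ |N_{ij}|\le\sigma.\end{cases}$$

These random functions are independent, and $\ell_{ij}$ is $\delta_{ij}$-Lipschitz. Since $f$ is convex, even and $1$-Lipschitz, moving $X_{ij}$ from $M_{ij}$ to $M_{ij}+t$ increases the data term by at least $\ell_{ij}(t)$. The subgradient inequality for the nuclear norm reads

$$\|M+H\|_*\ge\|M\|_*+\langle S,H\rangle+\|\mathcal P_{T^\perp}H\|_*.$$

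Therefore the objective at $M+H$ minus the objective at $M$ is at least

$$D(H):=\Lambda\langle S,H\rangle+\Lambda\|\mathcal P_{T^\perp}H\|_*+\sum_{ij}\ell_{ij}(H_{ij}).$$

For a finite $a>0$, put $\mathcal H=\{H:\|H\|_\infty\le2a\}$ and

$$\Xi=\sup_{H\in\mathcal H}\big[\eta\,h(H)-D(H)\big]\ge0.$$

We compare $\Xi$ with a linear process. For a matrix $W$, let

$$\Psi(W)=\sup_{H\in\mathcal H}\big[\langle W,H\rangle-Q(H)\big],\qquad Q(H)=\eta\,h(H)+\Lambda\langle S,H\rangle+\Lambda\|\mathcal P_{T^\perp}H\|_*.$$

Let $\bar\Omega$ contain each entry independently with probability $\bar p=2p-p^2\in[p,2p]$. Let $\varepsilon$ be an independent matrix of uniform signs, and set $W=2\mathcal P_{\bar\Omega}\varepsilon$.

**Proposition 1.** *For any fixed $U,V$, we have $\mathbb E\,\Xi\le12\eta n^2\sigma\vartheta+\mathbb E\Psi(W)$.*

**Proposition 2.** *If $p\tau^2n\ge64\kappa^2\mu_1r$, then*

$$\mathbb E\Psi(W)\le C\eta n^2\Big(\frac{\sigma r}{p\tau^2n}+ae^{-cs}\Big).$$

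Neither proposition uses $\|M\|_\infty\le a$. We first deduce the theorems, with $C_0=64\kappa^2$, so that $s\ge1$.

**Proof of Theorem 1.** Since $M$ is feasible, $\widehat H=\widehat X-M$ lies in $\mathcal H$ and satisfies $D(\widehat H)\le0$. Thus $\eta\,h(\widehat H)\le\Xi$, and the propositions give (7).

For (8), take $y=\min\{1,s^{-1/2}+\rho/\tau\}$. By (6),

$$\|\widehat H\|_1\le h(\widehat H)/y+\tfrac32\sigma yn^2.$$

Now insert (7), and use $y\ge s^{-1/2}$, $y\ge\rho/(\rho+\tau)$ and $r/(p\tau^2n)\le1/s$. The resulting factor $\sqrt s$ in front of $e^{-cs}$ is absorbed by decreasing $c$. ∎

**Proof of Theorem 2.** When $\sigma=0$, the function $D$ is positively homogeneous. If $M$ is not the unique solution of (1), then $D(H)\le0$ for some $H\ne0$, and we may rescale to $\|H\|_\infty=2$. Taking $a=1$ in the definition of $\Xi$, we get $\Xi\ge\eta\|H\|_1\ge2\eta$. By Markov's inequality, this has probability at most $\mathbb E\,\Xi/(2\eta)\le Cn^2e^{-cs}$. ∎

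### 4.1 Preliminaries

The first fact is proved in Appendix A.1.

**Fact 1.** *For all $i,j,t$, we have $\mathbb E\,\ell_{ij}(t)\ge2\eta\,h(t)-12\eta\sigma\vartheta$.*

All our bounds on $\Psi$ come from the next lemma.

**Lemma 1.** *If $W-\Lambda S=Z+\mathcal P_{T^\perp}O+R$ and $\|O\|\le\Lambda$, then*

$$\Psi(W)\le\frac{3\sigma}{2\eta}\|Z\|_F^2+2a\sum_{ij}(|Z_{ij}|-\eta)_++2a\|R\|_1.$$

*Proof.* For $H\in\mathcal H$, we have $\langle\mathcal P_{T^\perp}O,H\rangle\le\Lambda\|\mathcal P_{T^\perp}H\|_*$ and $\langle R,H\rangle\le2a\|R\|_1$. Also

$$Z_{ij}H_{ij}\le\min\{|Z_{ij}|,\eta\}\,|H_{ij}|+2a(|Z_{ij}|-\eta)_+.$$

By (6), the first term on the right is at most $\eta\,h(H_{ij})+3\sigma Z_{ij}^2/(2\eta)$. Summing proves the lemma. ∎

We also use two published bounds. They apply to non-symmetric matrices through the usual symmetric dilation.

**Lemma 2** ([1, Corollaries 3.9 and 3.12]). *Let $X$ be a symmetric $k\times k$ matrix with entries $b_{ij}\xi_{ij}$, where the numbers $|b_{ij}|\le1$ are fixed. Suppose that the $\xi_{ij}$, $i\ge j$, are independent standard Gaussians or independent uniform signs. Then for $t\ge0$,*

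$$\mathbb P\Big(\|X\|>3\max_i\big(\textstyle\sum_jb_{ij}^2\big)^{1/2}+t\Big)\le ke^{-ct^2}.$$

**Lemma 3** ([14, Theorem 1.1]). *Let $A$ be the adjacency matrix of a graph on $k$ vertices with independent edges of probabilities $p_{ij}$, and let $d=k\max p_{ij}\ge1$. With probability at least $1-1/k$, the following holds for every set of at most $10k/d$ vertices. If deleting all edges at these vertices leaves a graph $A'$ of maximum degree $d'$, then $\|A'-\mathbb EA\|\le C(\sqrt d+\sqrt{d'})$.*

### 4.2 Proof of Proposition 1

By Fact 1,

$$\Xi\le12\eta n^2\sigma\vartheta+\sup_{H\in\mathcal H}\Big[\sum_{ij}(\mathbb E\ell_{ij}-\ell_{ij})(H_{ij})-Q(H)\Big].$$

Let $\ell'_{ij}$ be independent copies of $\ell_{ij}$, with sampling indicators $\delta'_{ij}$. The random functions $\psi_{ij}=\ell'_{ij}-\ell_{ij}$ are independent and symmetric in law. By Jensen's inequality, the expected supremum is therefore at most

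$$\mathbb E\sup_{H\in\mathcal H}\Big[\sum_{ij}\varepsilon_{ij}\psi_{ij}(H_{ij})-Q(H)\Big].$$

The function $\psi_{ij}$ is $L_{ij}$-Lipschitz, where $L_{ij}=2\max\{\delta_{ij},\delta'_{ij}\}$. Condition on everything except one sign $\varepsilon_{ij}$, and let $F(H)$ collect the other terms. Then

$$\begin{aligned}\mathbb E_{\varepsilon_{ij}}\sup_H\big[F(H)+\varepsilon_{ij}\psi_{ij}(H_{ij})\big]&=\tfrac12\sup_{H,H'}\big[F(H)+F(H')+\psi_{ij}(H_{ij})-\psi_{ij}(H'_{ij})\big]\\&\le\tfrac12\sup_{H,H'}\big[F(H)+F(H')+L_{ij}|H_{ij}-H'_{ij}|\big]\\&=\mathbb E_{\varepsilon_{ij}}\sup_H\big[F(H)+\varepsilon_{ij}L_{ij}H_{ij}\big].\end{aligned}$$

In the last step, the absolute value can be dropped because $H$ and $H'$ may be exchanged. Apply this inequality to each entry in turn. The matrix $(\varepsilon_{ij}L_{ij})$ has the law of $W$. ∎

### 4.3 Proof of Proposition 2

The hypothesis gives $\Lambda\|S\|_\infty\le\eta/2$ and $pn\ge p\tau^2n\ge s\ge1$.

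Call a line *heavy* if it contains more than $8pn$ entries of $\bar\Omega$. Let $\widetilde W$ be $W$ with its heavy lines set to zero, and let $\mathcal E$ be the event $\|\widetilde W\|\le\Lambda$. On $\mathcal E$, apply Lemma 1 with

$$(Z,O,R)=(\mathcal P_T\widetilde W-\Lambda S,\ \widetilde W,\ W-\widetilde W).$$

Off $\mathcal E$, apply it with $(Z,O,R)=(-\Lambda S,0,W)$. In both cases,

$$\Psi(W)\le\frac{3\sigma}\eta\big(\|\mathcal P_T\widetilde W\|_F^2+\Lambda^2r\big)+2a(J_1+J_2),\tag{9}$$

where

$$J_1=\sum_{ij}\Big(|(\mathcal P_T\widetilde W)_{ij}|-\frac\eta2\Big)_+,\qquad J_2=\|W-\widetilde W\|_1+\|W\|_1\mathbf 1_{\mathcal E^c}.$$

The trimming does not depend on the signs. Hence the entries of $\widetilde W$ are centered and uncorrelated, with variance at most $8p$. It follows that $\mathbb E\|\mathcal P_T\widetilde W\|_F^2\le16pnr$. The first term of (9) thus has expectation at most $C\sigma nr/\tau$, which is of the required order.

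#### 4.3.1 Bounding $J_1$

Put $\nu=\mu r/n$. Fix $(i,j)$ and let $A=\mathcal P_T(e_ie_j^\top)$. Then $\|A\|_F^2\le|u_i|^2+|v_j|^2\le2\nu$. By Cauchy–Schwarz, $|A_{kl}|=|\langle A,\mathcal P_T(e_ke_l^\top)\rangle|\le2\nu$.

Take $\theta=\tau/(256\nu)$. We average first over the signs and then over $\bar\Omega$, using $1\le\cosh x\le1+x^2$ for $|x|\le1$:

$$\mathbb Ee^{\pm\theta\langle A,\widetilde W\rangle}\le\mathbb E\prod_{(k,l)\in\bar\Omega}\cosh(2\theta A_{kl})\le e^{16p\theta^2\nu}=e^{s/4096}.$$

We have $\langle A,\widetilde W\rangle=(\mathcal P_T\widetilde W)_{ij}$, $\theta\eta/2=s/2048$ and $x_+\le e^{\theta x}/\theta$. Therefore

$$\mathbb EJ_1\le\frac{2n^2}\theta e^{-s/4096}=\frac{2048\,\eta n^2}s\,e^{-s/4096}.$$

#### 4.3.2 Bounding $J_2$

The Chernoff bound gives $\mathbb P(\mathrm{Bin}(n,\bar p)\ge7pn)\le e^{-3pn}$. So a line is heavy with probability at most $e^{-3pn}$, even given that a specified entry of it lies in $\bar\Omega$. Hence $\mathbb E\|W-\widetilde W\|_1\le8pn^2e^{-3pn}$.

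We next show that $\mathbb P(\mathcal E^c)\le2e^{-pn}$ when $\kappa$ is large.

*The dense case $pn\ge\log n$.* Condition on $\bar\Omega$ and apply Lemma 2 to $\widetilde W/2$, with $t$ a large multiple of $\sqrt{pn}$. The failure probability is at most $2ne^{-2pn}\le2e^{-pn}$.

*The sparse case $pn<\log n$.* Let $A^+$ and $A^-$ be the bipartite graphs on $2n$ vertices formed by the positive and negative entries of $W$. Each satisfies Lemma 3 with $d=n\bar p$, and $\mathbb EA^+=\mathbb EA^-$. By Markov's inequality, there are at most $10/p\le20n/d$ heavy lines, except with probability $e^{-pn}$. Delete them in both graphs and subtract. This gives $\|\widetilde W\|\le C\sqrt{pn}$, except with additional probability $1/n\le e^{-pn}$.

Since $\mathbb E\|W\|_1^2\le C(pn^2)^2$, Cauchy–Schwarz yields $\mathbb EJ_2\le Cpn^2e^{-pn/2}$. Finally, $1/\tau\le\sqrt{pn}$ and $pn\ge s$ imply $\mathbb EJ_2\le C\eta n^2e^{-s/4}$. Substituting these bounds in (9) proves the proposition. ∎

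## 5 Proof of Theorem 4

Proposition 1 applies conditionally on $U,V$. The deductions of (7) and of Theorem 2 in Section 4 therefore prove Theorem 4, once we have the following replacement for Proposition 2.

**Proposition 3.** *Under the hypotheses of Theorem 4, with the expectation also over $U,V$,*

$$\mathbb E\Psi(W)\le C\eta n^2\Big(\frac{\sigma r}{p\tau^2n}+an^{-8}\Big).$$

Put $m=r+\log n$. Taking $C_0'$ large makes $n$ large and makes $m/(pn)$ as small as we wish.

We first pass to Gaussian entries. Let $g$ be a standard Gaussian matrix with sign matrix $\varepsilon$. Then $\mathbb E[\sqrt{2\pi}\,g\mid\varepsilon]=2\varepsilon$, and $\Psi$ is convex. By Jensen's inequality, it suffices to treat

$$W=\sqrt{2\pi}\,\mathcal P_{\bar\Omega}\,g,$$

which is the meaning of $W$ in this section. Except with probability $2ne^{-3pn}\le n^{-20}$, the set $\bar\Omega$ has no heavy line. Fix such a set.

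### 5.1 Odd Lipschitz maps

The remaining randomness is $\omega=(U,V,g)$. We use the metric

$$d(\omega,\omega')=\sqrt n\,\|U-U'\|_F+\sqrt n\,\|V-V'\|_F+\|g-g'\|_F.$$

The involutions $\iota_1\omega=(-U,V,-g)$ and $\iota_2\omega=(U,-V,-g)$ preserve the metric, the law of $\omega$ and the space $T$. Call a set *symmetric* if both preserve it. The next lemma is proved in Appendix A.2.

**Lemma 4.** *Let $\mathcal G$ be a symmetric measurable set. Let $F:\mathcal G\to\mathbb R^{k\times l}$ be $L$-Lipschitz for the Frobenius norm, with $F\circ\iota_1=-F$ or $F\circ\iota_2=-F$. Then for $t\ge0$,*

$$\mathbb P\big(\omega\in\mathcal G,\ \|F(\omega)\|>CL(\sqrt k+\sqrt l+t)\big)\le e^{-t^2}.$$

When we apply the lemma to $q$ maps at once, we take $t^2=\log q+21\log n$. The total failure probability is then at most $n^{-21}$.

Since $\|UU^\top-U'U'^\top\|_F\le2\|U-U'\|_F$, and likewise for $V$, every matrix $X$ satisfies

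$$\|(\mathcal P_T-\mathcal P_{T'})X\|_F\le2n^{-1/2}\|X\|\,d(\omega,\omega').\tag{10}$$

### 5.2 The initial event

Let $\beta>0$ be a small constant, chosen below. Call $B\subseteq[n]^2$ *thin* if it has at most $2\beta n$ entries in each line. Let $\mathcal G_0$ be the symmetric set on which the following hold:

- (a) $\|\mathcal P_B\mathcal P_T\|\le1/4$ for every thin $B$;
- (b) $\|\mathcal P_{\bar\Omega}\mathcal P_T\|\le C\sqrt p$;
- (c) $|u_i|,|v_j|\le C\sqrt{m/n}$ for all $i,j$;
- (d) $\|W\|\le\Lambda/2$.

The norms in (a) and (b) are operator norms with respect to $\|\cdot\|_F$. We claim that $\mathbb P(\mathcal G_0^c)\le n^{-20}$.

Condition (d) follows from Lemma 2. For a fixed index set $I$, Lemma 4 shows that the row submatrices $U_I$ and $V_I$ each have norm at most $C(\sqrt{|I|}+\sqrt r+t)/\sqrt n$, except with probability $e^{-t^2}$. Taking singletons gives (c).

For (a) and (b), write $X\in T$ as $A_1V^\top+UA_2^\top$ with $\|A_1\|_F,\|A_2\|_F\le\|X\|_F$. Let $B_i$ and $B^j$ be the row and column sections of a set $B$. Treating the first summand row by row and the second column by column gives

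$$\|\mathcal P_B\mathcal P_T\|\le\max_i\|V_{B_i}\|+\max_j\|U_{B^j}\|.$$

A union bound over the $2n$ sections of $\bar\Omega$ proves (b). A union bound over all $|I|\le2\beta n$ bounds the right side, for all thin $B$ at once, by $C(\sqrt{\beta\log(1/\beta)}+\sqrt{m/n})$. This proves (a) for small $\beta$ and large $C_0'$.

### 5.3 Repeated clipping

Set $G_0=\mathcal P_TW-\Lambda S\in T$. By (b), (d) and (10), the map $G_0$ is $L_0$-Lipschitz on $\mathcal G_0$, where $L_0=C_1\Lambda/\sqrt n$. With a constant $C_2$ determined in Step 1, define

$$L_k=2^{-k}L_0,\qquad t_k=C_2L_k\sqrt{\frac m{\beta n}},\qquad O_k=\operatorname{soft}_{t_k}(G_k),\qquad G_{k+1}=\mathcal P_TO_k.$$

Here $\operatorname{soft}_t(x)=\operatorname{sign}(x)(|x|-t)_+$ acts entrywise. The constants $C_1,C_2$ do not depend on $\beta$. Every $G_k$ and $O_k$ changes sign under each of $\iota_1,\iota_2$.

Suppose that $G_k$ is $L_k$-Lipschitz on a symmetric set $\mathcal G_k\subseteq\mathcal G_0$. We construct a symmetric set $\mathcal G_{k+1}\subseteq\mathcal G_k$ on which $G_{k+1}$ is $L_{k+1}$-Lipschitz, with $\mathbb P(\mathcal G_k\setminus\mathcal G_{k+1})\le n^{-20}$.

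**Step 1: line norms.** By Lemma 4, we may restrict to the symmetric subset where $\|G_k\|\le CL_k\sqrt n$. On this subset, the maps $e_i^\top G_kV$ and $U^\top G_ke_j$ are $CL_k$-Lipschitz. The first is odd under $\iota_1$ and the second under $\iota_2$. By Lemma 4 again, all $2n$ of these vectors have norm at most $CL_k\sqrt m$, except with probability $n^{-21}$.

Since $G_k\in T$, we have $G_k=G_kVV^\top+UU^\top G_k(I-VV^\top)$. Together with (c), this gives

$$|e_i^\top G_k|\le|e_i^\top G_kV|+|u_i|\,\|G_k\|\le C_2L_k\sqrt m.\tag{11}$$

The columns obey the same bound. Let $\mathcal G_k'\subseteq\mathcal G_k$ be the symmetric set where every line of $G_k$ has norm at most $C_2L_k\sqrt m$. On this set, $O_k$ has at most $\beta n$ nonzero entries per line. Consequently, for $\omega,\omega'\in\mathcal G'_k$,

$$O_k(\omega)-O_k(\omega')\ \text{ has thin support and Frobenius norm at most }L_kd(\omega,\omega').\tag{12}$$

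**Step 2: the spectral norm of $O_k$.** Let $\mathcal N$ be a $1/4$-net of the unit sphere of size at most $9^n$, so that $\|O_k\|\le2\max_{x,y\in\mathcal N}|x^\top O_ky|$. Write $x=x^\sharp+x^\flat$, where $x^\sharp$ keeps the coordinates with $x_i^2>1/(\sqrt\beta\,n)$. There are at most $\sqrt\beta\,n$ of these. Split $y$ in the same way. Then

$$x^\top O_ky=x^\top O_ky^\flat+(x^\flat)^\top O_ky^\sharp+(x^\sharp)^\top O_ky^\sharp.$$

For thin $B$, both $\|\mathcal P_B(x(y^\flat)^\top)\|_F^2$ and $\|\mathcal P_B(x^\flat(y^\sharp)^\top)\|_F^2$ are at most $2\sqrt\beta$. By (12), the first two terms are therefore odd $2\beta^{1/4}L_k$-Lipschitz functions on $\mathcal G_k'$. Lemma 4, applied to these $2\cdot81^n$ functions, bounds them all by $C\beta^{1/4}L_k\sqrt n$.

The third term is at most the largest spectral norm of a submatrix of $O_k$ with at most $\sqrt\beta\,n$ rows and columns. There are at most $\exp(C\sqrt\beta\,n\log(1/\beta))$ such submatrices, and each is odd and $L_k$-Lipschitz. Another application of Lemma 4 gives, in total,

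$$\|O_k\|\le\zeta L_k\sqrt n,\qquad \zeta=C\Big(\beta^{1/4}\sqrt{\log(1/\beta)}+\sqrt{m/n}\Big).\tag{13}$$

Choose $\beta$ small and then $C_0'$ large, so that $\zeta\le\min\{1/8,\,1/(4C_1)\}$. Let $\mathcal G_{k+1}$ be the subset of $\mathcal G_k'$ where (13) holds. It is symmetric. Steps 1 and 2 discard probability at most $4n^{-21}\le n^{-20}$.

**Step 3: contraction.** Let $\omega,\omega'\in\mathcal G_{k+1}$, and use primes for values at $\omega'$. By (a), (10), (12) and (13),

$$\begin{aligned}\|G_{k+1}-G'_{k+1}\|_F&\le\|\mathcal P_T(O_k-O'_k)\|_F+\|(\mathcal P_T-\mathcal P_{T'})O'_k\|_F\\&\le\big(\tfrac14+2\zeta\big)L_k\,d(\omega,\omega')\le L_{k+1}\,d(\omega,\omega').\end{aligned}$$

This completes the induction. Condition (a) also gives $\|G_{k+1}\|_F\le\|G_k\|_F/4$ on $\mathcal G_{k+1}$.

### 5.4 Completing the proof

Let $K=\lceil\log_2n\rceil$. Including the choice of $\bar\Omega$, the event $\mathcal G_{K+1}$ has probability at least $1-n^{-18}$. Summing the identities $G_k=(G_k-O_k)+G_{k+1}+\mathcal P_{T^\perp}O_k$ gives $W-\Lambda S=Z+\mathcal P_{T^\perp}O$, where

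$$Z=\sum_{k<K}(G_k-O_k)+G_K,\qquad O=W+\sum_{k<K}O_k.$$

Three bounds hold on $\mathcal G_{K+1}$.

- By (d) and (13), $\|O\|\le\Lambda/2+2\zeta C_1\Lambda\le\Lambda$.
- We have $\|G_k-O_k\|_\infty\le t_k$, and $\|G_K\|_\infty\le t_0$ by (11). Hence $\|Z\|_\infty\le3t_0\le C\kappa\sqrt{pm/(\beta n)}\le\eta$ for large $C_0'$.
- The matrix $G_0$ has rank at most $2r$ and spectral norm at most $2\Lambda$. Hence $\|Z\|_F^2\le4\|G_0\|_F^2\le32r\Lambda^2$.

Lemma 1 now gives $\Psi(W)\le48\sigma r\Lambda^2/\eta\le C\sigma nr/\tau$ on this event.

Off the event, we use $\Psi(W)\le2a\|W-\Lambda S\|_1$. Since $\mathbb E\|W-\Lambda S\|_1^2\le Cn^4$, Cauchy–Schwarz bounds this contribution by $Can^{-7}$. Because $\eta\ge1/n$, that is at most $C\eta n^2\cdot an^{-8}$. This proves Proposition 3 and Theorem 4. ∎

# Appendices

## A Technical lemmas

### A.1 Proof of Fact 1

By symmetry of $N_{ij}$, the linear case in the definition of $\ell_{ij}$ contributes zero to the expectation. For the same reason, in the last case we may replace the function by

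$$\phi(t)=\tfrac12\big(f(t+z)+f(t-z)\big)-f(z),\qquad z=N_{ij}\in[-\sigma,\sigma].$$

We claim that $\phi\ge h$. If $\sigma=0$, both functions equal $|t|$. Otherwise $\phi$ is even, with $\phi(0)=\phi'(0)=0$. On $t\ge0$, its second derivative

$$\frac{\mathbf 1\{t+z\le2\sigma\}+\mathbf 1\{t-z\le2\sigma\}}{4\sigma}$$

is nonincreasing, and $\phi'(t)=1$ for $t\ge3\sigma$. Concavity of $\phi'$ gives $\phi'(t)\ge\min\{t/(3\sigma),1\}=h'(t)$, which proves the claim.

It follows that $\mathbb E\ell_{ij}(t)\ge p[(\tau+\rho)h(t)-\rho|t|]$. By (6) with $y=\rho/(\rho+\tau/2)$,

$$\rho|t|\le\Big(\rho+\frac\tau2\Big)h(t)+\frac{3\sigma\rho^2}{2\rho+\tau}\le\Big(\rho+\frac\tau2\Big)h(t)+3\sigma\tau\vartheta.$$

Combining the two inequalities proves the fact. ∎

### A.2 Proof of Lemma 4

An $L$-Lipschitz function on $SO(n)\times SO(n)$, for the Frobenius metric, exceeds its Haar mean by $u$ with probability at most $e^{-cnu^2/L^2}$ [19, Theorem 5.17]. Since $r<n$, we can realize $U,V$ as the first $r$ columns of two such matrices. Apply Gaussian concentration in $g$ conditionally on $U,V$, and then apply this inequality to the conditional mean. It follows that every function $\varphi$ that is $L$-Lipschitz for $d$ satisfies

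$$\mathbb P(|\varphi-\mathbb E\varphi|>Lu)\le4e^{-cu^2}.$$

Fix unit vectors $x,y$. Extend $x^\top Fy$ from $\mathcal G$ to the whole space by

$$\varphi_0(\omega)=\inf_{\omega'\in\mathcal G}\big[x^\top F(\omega')y+L\,d(\omega,\omega')\big].$$

Let $\iota$ be an involution under which $F$ is odd. Then $\varphi=(\varphi_0-\varphi_0\circ\iota)/2$ is $L$-Lipschitz, has mean zero, and agrees with $x^\top Fy$ on $\mathcal G$. A union bound over $1/4$-nets of sizes $9^k$ and $9^l$ finishes the proof. ∎

## B Proof of Theorem 3

**The instances.** For $A\in\{\pm1\}^{n\times r}$ and $0<\alpha\le a$, form $M(A)$ by repeating each column of $\alpha A$ exactly $b$ times and padding with zero columns. Let $V_0$ be the $n\times r$ matrix of normalized indicators of the column blocks. When $A$ has full rank,

$$S=A(A^\top A)^{-1/2}V_0^\top.$$

We show that $M(A)\in\mathcal M$ for at least $3/4$ of all $A$.

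Let $A$ be uniformly random, with rows $a_i$. By the standard net bound for sub-Gaussian matrices, $\|A^\top A-nI\|\le C\sqrt{nr}$ with probability at least $7/8$. On this event, since $r\le cn$, each $B_i=A^\top A-a_ia_i^\top$ satisfies

$$\|B_i-nI\|\le C\sqrt{nr}\le n/2.\tag{14}$$

In particular $|u_i|^2\le2r/n$. Since $\max_j|v_j|^2=1/b$, we obtain $\mu_0\le\mu\le2\mu_0$.

To bound $\mu_1$, use $x^{-1/2}=\pi^{-1}\int_0^\infty t^{-1/2}(x+t)^{-1}dt$. By the Sherman–Morrison formula, $(A^\top A+tI)^{-1}a_i$ equals $(B_i+tI)^{-1}a_i$ times a scalar in $(0,1]$. Therefore $|e_k^\top(A^\top A)^{-1/2}a_i|\le n^{-1/2}+\xi_{ik}$, where

$$\xi_{ik}=\frac1\pi\int_0^\infty t^{-1/2}\Big|e_k^\top\big[(B_i+tI)^{-1}-(n+t)^{-1}I\big]a_i\Big|\,dt.$$

Condition on a matrix $B_i$ that satisfies (14). The bracket has norm at most $C\sqrt{nr}/(n+t)^2$, and $a_i$ is independent of it. The inequalities of Khintchine and Minkowski bound the conditional $L^q$ norm of $\xi_{ik}$ by $C\sqrt{qr}/n$. Take $q=C\log n$ and apply a union bound. Except with further probability $1/8$, we get $\max\xi_{ik}\le C\sqrt{r\log n}/n$. This gives $\mu_1\le C\mu_0(1+r\log n/n)$.

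**Reduction to testing.** Consider two sign matrices that differ only at $(i,k)$, and let $P_\pm$ be the laws of the data. Their affinity $\lambda=\int\sqrt{dP_+dP_-}$ is the same for all such pairs, and $\int\min(dP_+,dP_-)\ge\lambda^2/2$. On the $b$ affected entries, the $\ell_1$ distances from any estimate to the two matrices sum to at least $2\alpha b$. So the two risks on these entries sum to at least $\alpha b\lambda^2$.

For each $(i,k)$, at least half of the $2^{nr-1}$ pairs have both members in $\mathcal M$. Summing over pairs and positions, as in Assouad's lemma, gives

$$\sup_{M\in\mathcal M}\frac{\mathbb E\|\widehat X-M\|_1}{n^2}\ge\frac{\alpha\lambda^2}{4\mu_0}.\tag{15}$$

**Part (i).** Take $\alpha=a$. Since $1-p+px\ge x^p$ for $x>0$,

$$\lambda^2=\big(1-p+p\sqrt{1-\tau^2}\big)^{2b}\ge(1-\tau^2)^{pb}\ge e^{-s_0/(1-\tau^2)}.$$

With (15), this proves the first claim. Under the uniform prior on all sign matrices, the $nr$ testing problems are independent, and each has Bayes error at least $\lambda^2/4$. Any estimator is therefore exactly correct with probability at most $e^{-nr\lambda^2/4}$. Restricting the prior to $\mathcal M$ costs a factor of at most $4/3$. The second claim follows because its hypothesis gives $\lambda^2\ge n^{-1/2}$.

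**Part (ii).** The noise satisfies $\mathbb P(|N_{ij}|\le\sigma)\ge\tau$, so Model 1 holds. Take $\alpha=\min\{a,\sigma/\sqrt{s_0}\}$. Then

$$\lambda^2=\big(1-p+pe^{-2\tau^2\alpha^2/\sigma^2}\big)^{2b}\ge e^{-4s_0\alpha^2/\sigma^2}\ge e^{-4},$$

and (15) completes the proof. ∎
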